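# Envelopes and Synergy: The Price of Tracking Experts that Interact

Claude

*Autonomous unpublished manuscript*

## Abstract

Koolen and van Erven's evolving past posteriors (EPP) algorithm efficiently tracks hidden Markov experts that take turns. But taking turns is only one way for learning experts to be coupled. In factorial and coupled hidden Markov models they may interact through any channel, and the forward algorithm then needs time exponential in their number.

We determine the price of efficient prediction for *every* finite channel $W$. It is a single-letter entropy expression $\kappa(W)$. For a deterministic channel $X=f(A_1,\dots,A_r)$ it is the largest possible *synergy*, $I(A_1,\dots,A_r;X)-\sum_i I(A_i;X)$. For any $\varepsilon>0$, we give a filter that stores one belief per expert and loses at most $\kappa(W)+\varepsilon$ per interaction compared to exact Bayesian prediction. This holds on all data and for any number of experts, with no assumption on mixing or on the strength of the interaction. Conversely, under the noisy 4-XOR conjecture, there is no channel $W$ for which a polynomial-time predictor can guarantee less than $\kappa(W)$.

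## 1 Introduction

Consider predicting a sequence of outcomes with the help of several experts, each of which learns by updating a hidden state. If every outcome concerns one known expert, then running the forward algorithm on each expert separately is exact. The difficulty starts when an outcome concerns several experts. Their states become dependent, and the posterior lives on the product of all their state spaces.

Koolen and van Erven [16] met this difficulty in Freund's problem, where the experts take turns according to an unknown schedule. Building on Bousquet and Warmuth [5], they avoid the exact posterior altogether. Their EPP algorithm maintains a cheap substitute, and its loss exceeds that of the reference by an overhead that does not depend on the experts' state spaces.

**Experts that Interact.** Koolen and van Erven suggest that their approach may be relevant to other models built from several hidden Markov models (HMMs), such as factorial HMMs [13] and interleaved processes [20]. We take up this suggestion in general. In each round, a few experts feed symbols into a fixed channel, which we call a *gate*. The gate produces a public outcome and possibly some private feedback. Which gates allow an efficient predictor with a guarantee like that of EPP? And what is the smallest possible overhead?

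**Projection Example.** The usual remedy is to replace the posterior by the product of its marginals after each round [6]. This can go arbitrarily wrong. Let two experts hold independent bits, equal to one with probabilities $1/2$ and $\tau$. We learn that at least one bit is a one. Then the bits are revealed to be $(0,1)$. The posterior gives this pair probability $\tau/(1+\tau)$, while the product of its marginals gives it $2\tau^2/(1+\tau)^2$. The additional log loss is unbounded as $\tau\to0$.

Suppose instead that we simply double the odds of each bit. This gives the wrong marginals. Yet every pair receives at least $2/3$ of its posterior probability, whatever $\tau$ is. So a good product distribution should *dominate* the posterior, up to a small factor. Our algorithm achieves this by replacing each likelihood by a product that lies above it, which we call an *envelope*.

**The Price of a Gate.** Envelopes cost $\kappa(W)$ per use of the gate $W$, where $\kappa$ is given by (2) below. The cost does not depend on the number of experts, their dynamics, or the way they are wired together. For example, it is at most $1/e$ for the OR of any number of experts.

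Our main result is that this cost is optimal for every gate, assuming that noisy 4-XOR is hard. Polynomially many particles, clusters of bounded size, belief propagation and all other efficient methods therefore have no better worst-case guarantee than a filter with one belief per expert.

**Earlier Work.** Boyen and Koller [6] bound the error of marginal projection in terms of a mixing rate and the error made per step. Rebeschini and van Handel [22] and Rimella and Whiteley [23] obtain dimension-free bounds under conditions that make correlations decay. These results control the posterior itself. We control only the loss, but need no such conditions.

Product upper bounds on likelihoods were used by Jaakkola and Jordan [14] for inference in noisy-OR networks. Normalising an upper bound to obtain a predictor is Shtarkov's idea [28]. Koolen, Adamskiy and Warmuth [15] interpret the overhead in Freund's problem as a cost of coordination between experts. Synergy is a familiar quantity in neural coding [26].

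Random constraint satisfaction problems have been used to prove hardness of improper learning [10] and of predicting an *unknown* HMM [27]. In our lower bound the model is known. A computational gap for Freund's problem in convex optimisation appears in [2]. The form of our result, in which one relaxation is optimal for a whole family of problems, follows [21, 3].

### 1.1 Overview

Section 2 fixes notation and Section 3 recalls EPP. In Section 4 we define networks of interacting experts. Section 5 contains our results: the Envelope algorithm, its loss bound and the matching lower bound. There we also recover a version of EPP as a special case. In Section 6 we compute the price of several other gates. The main proofs are in the appendices.

## 2 Preliminaries

**Log Loss.** In round $t$ a predictor issues a distribution $p_t$ on a finite set, observes an outcome $x_t$ and suffers loss $-\log p_t(x_t)$. Logarithms are natural. We write $P(x_{1:T})=\prod_t p_t(x_t)$. The *regret* with respect to a distribution $\mathfrak N$ is $\log\big(\mathfrak N(x_{1:T})/P(x_{1:T})\big)$. We consider it only on data of positive probability under $\mathfrak N$.

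**Efficiency.** Models are given by explicit tables of rational numbers. A predictor is *efficient* if it computes its rational predictions in time polynomial in the total size of these tables over all rounds. For a randomised predictor, regret is averaged over its own random choices.

**Notation.** We write $1{:}n$ for $\{1,\dots,n\}$. The symbols $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy, and $h$ is the binary entropy function.

## 3 Evolving Past Posteriors

An expert hidden Markov model (EHMM) [17] has an initial distribution $p_\circ$ on states, a transition function $p_\to$ and a production function $p_\downarrow$. The production function predicts the outcome from the state by mixing the advice of base experts, who see all past data.

EPP stores its past posteriors on states. In round $t$ it mixes them with weights $\beta_t(0),\dots,\beta_t(t-1)$ and performs one forward step from this mixture. In the sleeping variant the stored posteriors keep evolving under $p_\to$. In the freezing variant they do not.

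**Theorem 1** ([16, Theorem 3]). *For either variant, any EHMM $\mathfrak H$, mixing scheme $\beta$, advice and data,*
$$P^{\mathrm{EPP}}(x_{1:T})\ \ge\ \sum_{\mathbb C}\beta(\mathbb C)\,\mathfrak H_{\mathbb C}(x_{1:T}).$$

The sum is over partitions of $1{:}T$. The distribution $\mathfrak H_{\mathbb C}$ runs an independent frozen or sleeping copy of $\mathfrak H$ on each cell. The weight is $\beta(\mathbb C)=\prod_t\beta_t(\mathrm{prev}(t))$, where $\mathrm{prev}(t)$ is the previous element of the cell of $t$, or $0$ if there is none.

These weights may sum to less than one. The missing mass is the overhead in EPP's guarantee compared to a proper Bayesian mixture. It is this kind of overhead that we determine below. Our proofs do not use Theorem 1.

## 4 Interacting Experts

### 4.1 Gates and Networks

A *gate* of arity $r$ is a conditional distribution
$$W(x,b_1,\dots,b_r\mid a_1,\dots,a_r)$$
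on finite alphabets. Participant $i$ supplies the *input* $a_i$ and privately receives the *feedback* $b_i$. The *outcome* $x$ is public. We call $v_i=(a_i,b_i)$ the *view* of participant $i$. We put $v=(v_1,\dots,v_r)$ and abbreviate $W(x,b\mid a)$ to $W(x,v)$. We assume that every outcome is possible for some input.

A *network* $\mathfrak N$ consists of $m$ experts. Expert $j$ has a finite state space $\mathcal Q_j$ and starts in an independent state drawn from $p_\circ^j$. Each round specifies a gate, distinct participants $j_1,\dots,j_r$, and their production and transition functions. Then:

1. Participant $i$, in state $q$, draws its input from $p^i_\downarrow(a_i\mid q)$.
2. The gate draws the outcome and the feedback.
3. Participant $i$ moves to a state drawn from $p^i_\to(q'\mid q,v_i,x)$. All other experts keep their states.

The predictor sees the specification of the round before predicting, and afterwards sees only $x$. The specification may depend on earlier outcomes, so the advice of base experts can be absorbed into $p_\downarrow$.

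A *solo round* has a gate of arity one. It observes or advances a single expert, as in an ordinary EHMM. For a fixed gate $W$ of arity $r\ge2$, a *$W$-network* is a network in which every round is either a solo round or a *$W$-round*, which uses the gate $W$.

**Example 4.1 (Factorial HMMs).** Let $W$ give no feedback and reveal a function of its inputs, such as their sum or their OR. We obtain a factorial HMM. Noise on the inputs, as in noisy-OR, is part of $p_\downarrow$. A time step with many local observations is a sequence of rounds.

**Example 4.2 (Coupled HMMs).** In a *hidden channel* $W(b_2\mid a_1)$, one expert sends a noisy message to another, and there is only one possible outcome. This models interacting dynamics, as in coupled HMMs [7].

**Example 4.3 (Taking Turns).** In the *switch*, each participant proposes an outcome $a_i$. The gate selects a participant uniformly at random, publishes its proposal, and sets $b_i=1$ for that participant and $b_i=0$ for the others. An expert that keeps its state on feedback $0$ is freezing. One that makes its usual transition is sleeping.

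### 4.2 The Forward Algorithm

The probability of the data is $\mathfrak N(x_{1:T})=\sum_q\alpha_T(q)$, where $q=(q_1,\dots,q_m)$, $\alpha_0(q)=\prod_jp_\circ^j(q_j)$ and
$$\alpha_t(q')=\sum_{q,v}\alpha_{t-1}(q)\,W_t(x_t,v)\prod_{i}p^i_\downarrow(a_i\mid q_{j_i})\,p^i_\to(q'_{j_i}\mid q_{j_i},v_i,x_t).\tag{1}$$
Here $W_t$ is the gate of round $t$, and $q$ agrees with $q'$ outside the participants. The table $\alpha_t$ has exponentially many entries.

We define the *price* of $W$ as the infimum of the constants $c$ for which some efficient predictor has regret at most $c$ times the number of $W$-rounds, on all $W$-networks and all data.

## 5 Envelopes & Synergy

Let $\mu$ be any joint distribution of an outcome $X$ and views $V_i=(A_i,B_i)$ that is supported on $\{W>0\}$. Its inputs may be dependent, and its conditional distribution given the inputs need not be $W$. Define
$$S_W(\mu):=H(X)+\mathbb E\log W(X,V)+\sum_{i=1}^r\big(H(V_i\mid X)-H(A_i)\big),\qquad \kappa(W):=\max_\mu S_W(\mu).\tag{2}$$
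We call $S_W(\mu)$ the *synergy* of $\mu$. For a deterministic gate without feedback it equals $I(A_1,\dots,A_r;X)-\sum_iI(A_i;X)$.

We also allow some outcomes to cost more than others. A *charge* is a real function $c$ on outcomes. It is *sufficient* for $W$ if
$$S_W(\mu)\le\mathbb E_\mu\, c(X)\qquad\text{for all }\mu.$$
In particular, a constant charge is sufficient exactly when it is at least $\kappa(W)$.

### 5.1 The Envelope Algorithm

An *envelope* for $W$ is a family of nonnegative functions $g_i^x$ on views such that
$$W(x,v)\le\prod_{i}g_i^x(v_i)\qquad\text{for all }x,v.\tag{3}$$
Given a charge $c$ and input distributions $\lambda=(\lambda_1,\dots,\lambda_r)$, put
$$Z_i^x:=\sum_{a,b}\lambda_i(a)\,g_i^x(a,b),\qquad K(g,\lambda):=\sum_xe^{-c(x)}\prod_iZ_i^x.$$
By (3) we have $\sum_x\prod_iZ_i^x\ge1$, so $K$ is positive.

---

**Algorithm 1: Envelope**

**Storage:** A belief $\pi^j$ on $\mathcal Q_j$ for each expert, initially $p^j_\circ$.

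**For** $t=1,2,\dots$

1. Compute the input distribution of each participant:
$$\lambda_i(a)\gets\sum_q\pi^{j_i}(q)\,p^i_\downarrow(a\mid q).$$
2. Choose a charge $c$ and an envelope $g$ for $W_t$. In a solo round take $c=0$ and $g_1^x=W_t(x,\cdot)$, so that $K=1$.
3. Predict
$$p_t(x)\gets e^{-c(x)}\prod_iZ_i^x\,\Big/\,K(g,\lambda).$$
4. Observe $x_t$, and update each participant for which $Z_i^{x_t}>0$:
$$\pi^{j_i}(q')\gets\frac1{Z_i^{x_t}}\sum_{q,a,b}\pi^{j_i}(q)\,p^i_\downarrow(a\mid q)\,g_i^{x_t}(a,b)\,p^i_\to(q'\mid q,(a,b),x_t).$$

---

Thus each expert runs its own forward algorithm, with its factor of the envelope in place of the likelihood.

### 5.2 Loss Bound

Write $c_t$ and $K_t$ for the charge and the normaliser in round $t$.

**Lemma 1.** *However the charges and envelopes are chosen,*
$$P(x_{1:T})\ \ge\ \mathfrak N(x_{1:T})\prod_{t\in1:T}\frac{e^{-c_t(x_t)}}{K_t}.$$

*Proof.* Let $\pi^j_t$ be the beliefs after round $t$, and let $\Gamma_t$ be the product of the numbers $\prod_iZ_i^{x_s}$ over the rounds $s\le t$. We claim that
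$$\alpha_t(q)\le\Gamma_t\prod_j\pi_t^j(q_j)\qquad\text{for all }q.$$
For $t=0$ this is an equality. For the inductive step, substitute the claim for $t-1$ and the bound (3) into (1). The sum then factorises over the participants. By step 4, the factor of participant $i$ is $Z_i^{x_t}\pi_t^{j_i}(q'_{j_i})$, which proves the claim.

Summing over $q$ gives $\mathfrak N(x_{1:T})\le\Gamma_T$. By step 3, $\Gamma_T=\prod_tK_te^{c_t(x_t)}p_t(x_t)$. ∎

The next lemma determines how small $K$ can be made.

**Lemma 2 (Duality).** *If every $\lambda_i$ has full support, then*
$$\inf_g\log K(g,\lambda)=\max_\mu\Big\{S_W(\mu)-\mathbb E_\mu\, c(X)-\sum_i\mathrm{KL}(\mu_{A_i}\|\lambda_i)\Big\},$$
*where $\mu_{A_i}$ is the marginal distribution of $A_i$.*

*Proof.* See Appendix A. ∎

The relative entropies are nonnegative, and they tend to zero as each $\lambda_i$ approaches $\mu_{A_i}$. So for $c=0$,
$$\kappa(W)=\sup_\lambda\,\inf_g\,\log K(g,\lambda),\tag{4}$$
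where the supremum is over $\lambda$ of full support.

**Theorem 2 (Envelope Loss Bound).** *Let $c$ be sufficient for $W$ and let $\varepsilon>0$. Envelope can be run efficiently, using a finite list of envelopes that depends only on $W$, $c$ and $\varepsilon$, so that on all $W$-networks and all data its regret is at most*
$$\sum_{W\text{-rounds }t}\big(c(x_t)+\varepsilon\big).$$

*Proof.* See Appendix B. ∎

**Running Time.** For a fixed gate and list, a $W$-round takes $O\big(\sum_i|\mathcal Q_{j_i}|^2\big)$ arithmetic operations, and the algorithm stores $\sum_j|\mathcal Q_j|$ numbers. This is the cost of running the forward algorithm on the experts separately. The list may be long, but for the switch, OR and sum gates we give envelopes in closed form below.

### 5.3 Lower Bound

If the sums in (1) could be computed in polynomial time, every price would be zero. A lower bound therefore needs a complexity assumption.

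An instance of *noisy 4-XOR* consists of $\lceil n^{2-\delta}\rceil$ independent, uniformly random 4-tuples of distinct indices in $1{:}n$, each with a label in $\mathbb F_2$. In the *uniform* case the labels are independent fair bits. In the *planted* case a secret $s\in\mathbb F_2^n$ is drawn uniformly. Each label is then the sum of the four indexed bits of $s$, flipped independently with probability $\eta$. The *advantage* of a test is its acceptance probability in the planted case minus that in the uniform case.

**Conjecture 1.** *For all fixed rational $\delta\in(0,1)$ and $\eta\in(0,1/2)$, no randomised polynomial-time test has advantage bounded below by a positive constant for all large $n$.*

This is the case $k=4$ of the common assumption that noisy $k$-XOR is hard well below $n^{k/2}$ equations; see [8]. Assumptions of this type go back to [11, 1], and they are supported by statistical-query and sum-of-squares lower bounds [12, 18]. The conjecture concerns uniformly random tuples, so it is unaffected by the easy instances on special expanders found in [4].

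**Theorem 3 (Optimality).** *Assume Conjecture 1. Let $W$ be any gate of arity $r\ge2$, let $c$ be a charge that is not sufficient for $W$, and let $C\ge1$ be an integer. There is a constant $Q$ such that no efficient predictor has regret at most*
$$\sum_{W\text{-rounds }t}c(x_t)\;+\;C\,T_{\mathrm{solo}}\;+\;m^C\,T^{1-1/C}\tag{5}$$
*on all $W$-networks of experts with at most $Q$ states and all data. Here $T_{\mathrm{solo}}$ is the number of solo rounds. This holds even if the predictor is randomised and is shown the whole network in advance.*

*Proof.* See Appendix C. ∎

The last two terms of (5) show that the loss can neither be moved to the solo rounds nor be amortised over a polynomially long run.

The idea of the proof is to let each expert publish its views, encrypted with a short key. Bayes can guess all the keys at little cost, and so it profits from the dependence between the views. An efficient predictor sees only noise. The difference in loss turns out to be the synergy.

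The obstacle is that the experts are very weak. The key of a single expert can be found by exhaustive search, and experts can communicate privately only through $W$, for which the predictor is compensated. We therefore need jointly pseudorandom messages from keys of constant size, much shorter than the messages, with no further communication. We obtain them from small dense subgraphs of the 4-XOR instance.

**Corollary 1.** *Under Conjecture 1, the price of every gate $W$ is $\kappa(W)$.*

*Proof.* Apply Theorems 2 and 3 to constant charges. ∎

Call $W$ a *product gate* if, for every $x$, the function $W(x,\cdot)$ is a product of functions of the individual views.

**Corollary 2.** *For a product gate, Envelope predicts exactly as $\mathfrak N$ does. Every other gate has $\kappa(W)>0$, and so forces linear regret on efficient predictors under Conjecture 1.*

*Proof.* A product gate is its own envelope. With $c=0$ it has $K=1$, and the proof of Lemma 1 holds with equality.

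For any gate, let $\mu$ draw independent uniform inputs and then apply $W$. Then $\mathbb E\log W=-H(X,B\mid A)$ and $\sum_iH(A_i)=H(A)$, so
$$S_W(\mu)=\sum_iH(V_i\mid X)-H(V\mid X).$$
This is positive unless the views are independent given $X$. Since $\mu(v\mid x)\propto W(x,v)$, that happens only for product gates. ∎

### 5.4 Recovering EPP

Consider the switch of Example 4.3, with proposals of full support. Let $\bar\lambda$ be the average of the $\lambda_i$, and define $d_x>0$ by $d_x^r=\frac{r-1}{r}\bar\lambda(x)$. Then
$$g_i^x(a,0)=d_x,\qquad g_i^x(a,1)=d_x\,\frac{\mathbf 1[a=x]}{(r-1)\bar\lambda(x)}$$
is an envelope, since the product equals $1/r$ wherever $W>0$. By the inequality of arithmetic and geometric means,
$$\prod_iZ_i^x=d_x^r\prod_i\Big(1+\frac{\lambda_i(x)}{(r-1)\bar\lambda(x)}\Big)\le\bar\lambda(x)\Big(\frac r{r-1}\Big)^{r-1}.$$
So (4) gives $\kappa\le(r-1)\log\frac r{r-1}$. Equal constant inputs and a uniform selection have synergy $r\,h(1/r)-\log r$, which is the same number. Hence equality holds.

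Now let the network consist of $r$ copies of one EHMM, all taking part in every round, and use this envelope with $c=0$. The beliefs remain equal to each other, and the prediction is $\bar\lambda$. Step 4 gives weight $1/r$ to the evolved posterior and weight $1-1/r$ to the old belief, which is evolved for sleeping and unchanged for freezing. Unrolling this recursion gives EPP with
$$\beta_{t+1}(j)=\tfrac1r\big(1-\tfrac1r\big)^{t-j}\quad(j\in1{:}t),\qquad\beta_{t+1}(0)=\big(1-\tfrac1r\big)^t.$$
Geometric mixing schemes of this kind were studied by Robinson and Herbster [24].

## 6 Other Gates

Table 1 lists the value of $\kappa$ for several gates. We verify the entries other than the switch, taking $c=0$ throughout.

**Table 1: Prices in nats per use**

| Gate | $\kappa(W)$ |
|---|---|
| Switch among $r$ experts | $(r-1)\log\frac r{r-1}$ |
| Hidden channel | $\log\sum_b\max_aW(b\mid a)$ |
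| Parity of $r$ bits | $\log 2$ |
| OR of $r$ bits | at most $1/e$, with limit $1/e$ as $r\to\infty$ |
| Sum of $r$ bits | $\frac12\log r+O(1)$ |

**Hidden Channel.** Here $S_W(\mu)=H(B_2)+\mathbb E\log W(B_2\mid A_1)$. It is maximised by letting $A_1$ be the most likely input for $B_2$, and drawing $B_2$ with probability proportional to $\max_aW(b\mid a)$. So the price is Shtarkov's minimax regret for the family $W(\cdot\mid a)$.

**Parity.** We have $S_W(\mu)\le H(X)\le\log2$, with equality for independent uniform inputs. For parity it is therefore optimal to ignore the observations.

**OR.** Put $L=\sum_i\lambda_i(1)$ and $\theta=\max\{1,1/L\}$. Use the envelope $g_i^0(a)=1-a$ and $g_i^1(a)=\theta^{a-1/r}$. Then
$$K\le e^{-L}+\theta^{-1}e^{(\theta-1)L}.$$
The right side equals $e^{-L}(1+eL)$ for $L\le1$, and is at most $1+1/e$ otherwise. Both are at most $e^{1/e}$, because $y\le e^{y-1}$.

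For the lower bound, let exactly one uniformly chosen input be a one with probability $p=1-1/e$, and let all inputs be zero otherwise. As $r\to\infty$,
$$S_W(\mu)=h(p)-r\,h(p/r)+rp\,h(1/r)\ \longrightarrow\ (1-p)\log\frac1{1-p}=\frac1e.$$

**Sum.** Let $\bar\lambda$ be the average of the $\lambda_i(1)$, and use $g_i^x(a)=\theta_x^{\,a-x/r}$. Then $\prod_iZ_i^x\le\theta_x^{-x}(1-\bar\lambda+\bar\lambda\theta_x)^r$. The infimum of this bound over $\theta_x>0$ is
$$e^{r\,h(x/r)}\,\bar\lambda^x(1-\bar\lambda)^{r-x}\ \le\ \sqrt{2r}\,\binom rx\bar\lambda^x(1-\bar\lambda)^{r-x},$$
by the standard estimate $\binom rx\ge e^{r\,h(x/r)}/\sqrt{2r}$ [9, Lemma 17.5.1]. So $\kappa\le\frac12\log(2r)$.

Independent uniform inputs give every outcome probability at most $1/\sqrt r$, so $H(X)\ge\frac12\log r$. Bounding relative entropy by $\chi^2$-divergence gives $I(A_i;X)\le\mathbb E(2X/r-1)^2=1/r$. Hence $\kappa\ge\frac12\log r-1$.

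## 7 Discussion

**Wiring vs Mixing.** In the hard networks of Appendix C, every expert forgets its past after taking part in a bounded number of rounds. Forgetting alone therefore does not lower the price. Geometry does. Suppose that a gate of arity two is applied along every edge of a square grid in each time step. Merge the experts in each $k\times k$ square into one. All but a fraction $O(1/k)$ of the $W$-rounds become solo rounds, and the bound of Theorem 2 with $c=\kappa(W)$ shrinks by that factor. For fixed $k$ the algorithm remains efficient, however strong the interaction is.

**Scope of the Lower Bound.** Theorem 3 concerns worst-case wiring and worst-case data. Its networks contain solo rounds, though only an arbitrarily small fraction of them. Their experts also react to earlier outcomes. This is always allowed in prediction with expert advice, but not in a factorial HMM without autoregression. For such models, and for data drawn from the network itself, Theorem 2 still applies, but we do not know whether its constant is optimal.

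## 8 Conclusion

We asked how far the approach behind EPP extends beyond experts that take turns. It extends to every finite gate: a product upper bound on the likelihood gives an efficient filter whose regret per interaction is the gate's maximal synergy, up to any $\varepsilon>0$. Under the noisy 4-XOR conjecture no efficient predictor guarantees less. The same characterisation holds for charges that depend on the outcome.

## A Duality

*Proof of Lemma 2.* The factors for different outcomes can be chosen independently, so first fix $x$. Adding a small constant to each factor preserves (3), so we may restrict attention to positive envelopes.

Let $\mathcal V_x=\{v:W(x,v)>0\}$. For distributions $\rho_1,\dots,\rho_r$ of full support on the individual views, define
$$f(\rho,v)=\log W(x,v)+\sum_i\log\frac{\lambda_i(a_i)}{\rho_i(v_i)},\qquad M(\rho)=\max_{v\in\mathcal V_x}f(\rho,v).$$
Given $\rho$, the functions $g_i^x(v_i)=e^{M(\rho)/r}\rho_i(v_i)/\lambda_i(a_i)$ satisfy (3) and have $\prod_iZ_i^x=e^{M(\rho)}$. Conversely, given a positive envelope, the distributions $\rho_i(v_i)=\lambda_i(a_i)g_i^x(v_i)/Z_i^x$ satisfy $e^{M(\rho)}\le\prod_iZ_i^x$. Therefore
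$$F_x:=\inf_g\log\prod_iZ_i^x=\inf_\rho M(\rho)=\inf_\rho\max_\nu\mathbb E_\nu f(\rho,V),$$
where $\nu$ ranges over the distributions on $\mathcal V_x$.

The last objective is continuous, convex in $\rho$ and linear in $\nu$. Both domains are convex and that of $\nu$ is compact. Sion's minimax theorem [29] therefore lets us exchange the infimum and the maximum. Since $\inf_{\rho_i}\mathbb E_\nu[-\log\rho_i(V_i)]=H_\nu(V_i)$, we get
$$F_x=\max_\nu\Big\{\mathbb E_\nu\log W(x,V)+\sum_i\big(H_\nu(V_i)+\mathbb E_\nu\log\lambda_i(A_i)\big)\Big\}.$$

By Gibbs' variational formula,
$$\inf_g\log K=\log\sum_xe^{F_x-c(x)}=\max\big\{H(X)+\mathbb E[F_X-c(X)]\big\},$$
where the maximum is over distributions of $X$. Choosing such a distribution and one $\nu$ for each $x$ amounts to choosing $\mu$. Substituting $\mathbb E\log\lambda_i(A_i)=-H(A_i)-\mathrm{KL}(\mu_{A_i}\|\lambda_i)$ completes the proof. ∎

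## B Loss Bound

*Proof of Theorem 2.* By raising $c$ slightly and reducing $\varepsilon$, we may assume that every $e^{-c(x)}$ is rational.

Take any $\lambda$, and mix each $\lambda_i$ with the uniform distribution to obtain $\lambda_i'\ge e^{-\varepsilon/(2r)}\lambda_i$ of full support. Since $c$ is sufficient, Lemma 2 provides an envelope with $K(g,\lambda')<e^{\varepsilon/2}$. Rounding its values up slightly makes it rational. As $K$ is linear and monotone in each $\lambda_i$, we get $K(g,\lambda)<e^\varepsilon$.

So the open sets $\{\lambda:K(g,\lambda)<e^\varepsilon\}$, for rational envelopes $g$, cover the compact set of all $\lambda$. A finite subcover gives the list. In each $W$-round we use the charge $c$ and the member of the list with the smallest $K$. The regret bound follows from Lemma 1.

Up to normalisation, each belief is its initial distribution multiplied by at most $T$ matrices. The entries of these matrices are sums of products of two numbers from the network's tables and one from an envelope. Exact rational arithmetic therefore needs only polynomially many bits. ∎

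## C Lower Bound

We first turn noisy 4-XOR into randomness that is shared by groups of $r$ participants, each of whom masks it. We then bundle the masks so that few key symbols generate many of them. Finally we use the shared randomness to sample views of high synergy.

### C.1 Masked Shared Randomness

Fix positive integers $r,\ell,w$ and a dyadic rational $\eta\in(0,1/2)$. Put
$$G=\mathbb F_2^\ell,\qquad N=\Big\lfloor\frac{n^{2-1/(2w)}}{2\cdot r!}\Big\rfloor.$$
A *pair* is a two-element subset of $1{:}n$. For $s\in G^n$ and a pair $u$, let $s(u)$ be the sum of the two coordinates of $s$ in $u$.

Let $u=(u_{e,i})$ be an array of pairs, indexed by $e\in1{:}N$ and $i\in1{:}r$. Given $u$, we call an array $z\in G^{N\times r}$ *planted* if it is drawn as
$$z_{e,i}=J_e+s(u_{e,i})+\xi_{e,i}.\tag{6}$$
Here $s\in G^n$ and the $J_e\in G$ are uniform, the bits of the $\xi_{e,i}$ are Bernoulli$(\eta)$, and all of these are independent. We call $z$ *uniform* if it is uniformly distributed given $u$.

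**Lemma 3.** *Under Conjecture 1, there are distributions of $u$, one for each $n$, such that no randomised polynomial-time test given $(u,z)$ separates planted from uniform $z$ with a positive constant advantage for all large $n$.*

*Proof.* Take $\delta=1/(2rw)$ and draw the $M=\lceil n^{2-\delta}\rceil$ tuples of a 4-XOR instance. Call the first two entries of a tuple its *head*, and let $Y$ count the heads that occur at least $r$ times. There are $n'=n(n-1)$ possible heads, so
$$\mathbb EY\ge n'\binom Mr(n')^{-r}(1-1/n')^{M-r}=(1+o(1))\frac{n^{2-1/(2w)}}{r!}.$$
Changing one tuple changes $Y$ by at most one. The Efron–Stein inequality gives $\operatorname{Var}Y\le M=o\big((\mathbb EY)^2\big)$, so $Y\ge N$ with probability $1-o(1)$.

In that event, take the first $N$ such heads and the first $r$ tuples with each head. Let $u_{e,i}$ consist of the last two entries of the $i$th tuple with the $e$th head. Otherwise let $u$ be any fixed array. This exceptional event changes advantages by only $o(1)$.

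Suppose that every tuple has a label in $G$, whose $\ell$ coordinates are either all uniform, or all planted with independent secrets and noise. Let $z_{e,i}$ be the label of the corresponding tuple plus a fresh uniform element of $G$, the same for all $i$. Uniform labels give a uniform $z$. Planted labels give (6), where $J_e$ is the fresh element plus the contribution of the common head. So a test for $(u,z)$ with advantage $\Delta$ yields a test for $\ell$-bit labels with advantage $\Delta-o(1)$.

Finally, suppose we are given one-bit labels. Place them in a uniformly chosen coordinate. Fill the earlier coordinates with freshly planted labels and the later ones with uniform labels. The acceptance probabilities telescope, so the resulting test has advantage $(\Delta-o(1))/\ell$. For constant $\Delta>0$ this contradicts Conjecture 1. ∎

### C.2 Bundles

A complete bipartite graph on $2w$ vertices has $w^2$ edges, so $2w$ key symbols can supply $w^2$ masks. Reusing symbols along a dense graph in this way is reminiscent of the graph test of Samorodnitsky and Trevisan [25].

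**Lemma 4.** *For all large $n$ and any pairs $u_1,\dots,u_N$, one can partition $1{:}N$ in polynomial time into bundles $E$ of size at most $w^2$ such that*
$$\sum_E\Big|\bigcup_{e\in E}u_e\Big|\le\frac{3N}{w}.$$

*Proof.* As long as some $2w$-element subset of $1{:}n$ contains $u_e$ for at least $w^2$ unassigned $e$, make $w^2$ of these a bundle. Exhaustive search takes polynomial time, because $w$ is fixed. These bundles contribute at most $2N/w$ to the sum.

Afterwards, each pair belongs to fewer than $w^2$ unassigned $e$. Moreover, the graph formed by the remaining pairs has no complete bipartite subgraph with $w$ vertices on each side. By the Kővári–Sós–Turán theorem [19], such a graph has $O(n^{2-1/w})$ edges. So only $o(N)$ elements remain. Make each its own bundle, contributing $2$. ∎

### C.3 The Hard Network

*Proof of Theorem 3.* Since $c$ is not sufficient, there is a $\mu$ with
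$$\gamma:=S_W(\mu)-\mathbb E_\mu\, c(X)>0.$$
By continuity we may assume that all $\mu(x)$ and $\mu(v\mid x)$ are multiples of $2^{-\ell}$, for some $\ell\ge1$. For each $x$ in the support of $\mu$, choose a map $\psi(x,\cdot)$ from $G=\mathbb F_2^\ell$ to tuples of views that sends the uniform distribution to $\mu(\cdot\mid x)$. Its components satisfy
$$\big|\{J\in G:\psi_i(x,J)=v_i\}\big|=2^\ell\mu(v_i\mid x).\tag{7}$$
Choose a dyadic $\eta\in(0,1/2)$ and an integer $w$ such that
$$r\ell\,h(\eta)+\frac{3r(\ell+C)}w\le\frac\gamma4.\tag{8}$$
None of these choices depends on $n$.

**Experts.** Given $u$, apply Lemma 4 to $(u_{e,i})_{e\in1:N}$ separately for each position $i$. Create an expert $(i,E)$ for each resulting bundle, and put $U(i,E)=\bigcup_{e\in E}u_{e,i}$. Then
$$m\le\Lambda:=\sum_{(i,E)}|U(i,E)|\le\frac{3rN}w.\tag{9}$$
The state of an expert is a list of at most $w^2$ outcomes and views, initially empty. So the number of states is bounded by a constant $Q$.

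**Rounds.** A *block* consists of $N$ $W$-rounds followed by $m$ solo rounds.

In the $e$th $W$-round, participant $i$ is the expert $(i,E)$ with $e\in E$. It draws its input from $\mu_{A_i}$, whatever its state. It then appends the outcome $x_e$ and its view $v_{e,i}$ to its list.

In its solo round, expert $(i,E)$ draws a uniform key $\sigma\in G^{U(i,E)}$. For each $e\in E$ it draws $J'_e$ uniformly from $\{J:\psi_i(x_e,J)=v_{e,i}\}$, or from $G$ if this set is empty or undefined. It also draws $\xi'_e\in G$ with independent Bernoulli$(\eta)$ bits. The outcome of the round is
$$\big(J'_e+\sigma(u_{e,i})+\xi'_e\big)_{e\in E},$$
and the expert empties its list. This round is described by rational tables of constant size.

The network consists of $R$ such blocks, where $R$ is the least power of two with $R\ge\big(m^C(N+m)\big)^C$. Its size is polynomial in $n$. All lists are empty between blocks, so the probability of the data is a product over blocks. The data of one block have the form $(x_{1:N},z)$ with $z\in G^{N\times r}$.

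**The Loss of Bayes.** Draw $x_{1:N}$ independently from the marginal of $\mu$, and draw $z$ independently of them. Call the block planted or uniform according to $z$. A uniform block has entropy $NH_0$, where
$$H_0:=H(X)+r\ell\log2.$$

Consider a planted block, generated from $s$, $J$ and $\xi$ as in (6). Put $v_e=\psi(x_e,J_e)$, so that $(x_e,v_e)$ has distribution $\mu$. One way for the network to produce this block is the following. The views in round $e$ are $v_e$, and expert $(i,E)$ draws the restriction of $s$ as its key, together with $J'_e=J_e$ and $\xi'_e=\xi_{e,i}$. By (7), this history has probability
$$2^{-\ell\Lambda}\prod_{e\in1:N}\bigg(W(x_e,v_e)\prod_{i\in1:r}\frac{\mu_{A_i}(a_{e,i})\,\Pr(\xi_{e,i})}{2^\ell\,\mu(v_{e,i}\mid x_e)}\bigg).$$
So the expected log loss of the network on a planted block is at most
$$\ell\Lambda+N\Big(-\mathbb E\log W+\sum_i\big(H(A_i)-H(V_i\mid X)\big)+r\ell\log2+r\ell\,h(\eta)\Big),$$
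which by (2) equals
$$\ell\Lambda+N\big(H_0-S_W(\mu)+r\ell\,h(\eta)\big).\tag{10}$$

**The Test.** Suppose that an efficient predictor guarantees (5). Fix $H_1$ strictly between $H_0-\gamma/2$ and $H_0$, with $e^{-H_1}$ rational.

Given $(u,z)$, build the network and choose $k\in1{:}R$ uniformly. Run the predictor on $k-1$ independent planted blocks, which we generate ourselves for the same $u$. Then run it on a block consisting of fresh outcomes $x_{1:N}$ and the given $z$. Let $L$ be its loss on this last block. Accept if $L\le NH_1$, that is, if it gave the block probability at least $e^{-NH_1}$. This test runs in polynomial time.

*Planted case.* Fix $u$. All $k$ blocks are independent and planted. Therefore $\mathbb EL$ is $1/R$ times the predictor's expected loss on $R$ independent planted blocks. Since $T=R(N+m)$, the choice of $R$ gives $m^CT^{1-1/C}/R\le1$. By (5) and (10),
$$\mathbb EL\le N\big(H_0-\gamma+r\ell\,h(\eta)\big)+\ell\Lambda+Cm+1.$$
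By (8) and (9), this is at most $N(H_0-\gamma/2)$ for large $n$. As $L\ge0$, it follows that $H_1>H_0-\gamma/2\ge0$. By Markov's inequality the test accepts with probability at least
$$1-\frac{H_0-\gamma/2}{H_1},$$
which is a positive constant.

*Uniform case.* Fix $u$, $k$, the earlier blocks and the predictor's random choices. The predictor then defines a distribution $P'$ on the last block $y$, and $L=-\log P'(y)$. The block $y$ has the distribution $P_0$ of a uniform block.

Put $\zeta=(H_0-H_1)/2$. Since $\mathbb E[P'(y)/P_0(y)]\le1$, we have $P'(y)<e^{\zeta N}P_0(y)$ except with probability at most $e^{-\zeta N}$. By the law of large numbers, $-\log P_0(y)\ge N(H_0-\zeta)$ with probability $1-o(1)$. When both hold, $L>NH_1$. So the test accepts with probability $o(1)$.

Both estimates hold uniformly in $u$. The test therefore has a positive constant advantage for all large $n$, contradicting Lemma 3. ∎

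## References

[1] M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

[2] A. Assos, A. Brahmbhatt and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

[3] B. Barak, G. Kindler and D. Steurer. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. *ITCS*, 2013.

[4] J. Błasiok, P. Lou, A. Rosen and M. Sudan. Expanders meet Reed–Muller: easy instances of noisy $k$-XOR. arXiv:2604.04188, 2026.

[5] O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 3:363–396, 2002.

[6] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. *UAI*, 1998.

[7] M. Brand, N. Oliver and A. Pentland. Coupled hidden Markov models for complex action recognition. *CVPR*, 1997.

[8] G. Bresler and A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016, 2026.

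[9] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Second edition, Wiley, 2006.

[10] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[11] U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.

[12] V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015.

[13] Z. Ghahramani and M. I. Jordan. Factorial hidden Markov models. *Machine Learning*, 29:245–273, 1997.

[14] T. S. Jaakkola and M. I. Jordan. Variational probabilistic inference and the QMR-DT network. *JAIR*, 10:291–322, 1999.

[15] W. M. Koolen, D. Adamskiy and M. K. Warmuth. Putting Bayes to sleep. *NIPS*, 2012.

[16] W. M. Koolen and T. van Erven. Freezing and sleeping: tracking experts that learn by evolving past posteriors. arXiv:1008.4654, 2010.

[17] W. M. Koolen and S. de Rooij. Combining expert advice efficiently. *COLT*, 2008.

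[18] P. K. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

[19] T. Kővári, V. T. Sós and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3:50–57, 1954.

[20] N. Landwehr. Modeling interleaved hidden processes. *ICML*, 2008.

[21] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

[22] P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability*, 25:2809–2866, 2015.

[23] L. Rimella and N. Whiteley. Exploiting locality in high-dimensional factorial hidden Markov models. *JMLR*, 23, 2022.

[24] J. Robinson and M. Herbster. Improved regret bounds for tracking experts with memory. *NeurIPS*, 2021.

[25] A. Samorodnitsky and L. Trevisan. A PCP characterization of NP with optimal amortized query complexity. *STOC*, 2000.

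[26] E. Schneidman, W. Bialek and M. J. Berry II. Synergy, redundancy, and independence in population codes. *Journal of Neuroscience*, 23:11539–11553, 2003.

[27] V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.

[28] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

[29] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.
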